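\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\jb}{{\bar\jmath}}
\newcommand{\sq}[1]{\mathbf{#1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}_{\xi}}
\newcommand{\Typ}{T_{\delta}}

\begin{document}
\title{A Short Proof of a Sufficient Condition for Broadcasting Correlated Sources to Cooperating Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bahrami, Razeghi, Monemizadeh and Hodtani gave a sufficient condition for sending two correlated memoryless sources over a memoryless broadcast channel whose receivers help each other through two noisy links, all alphabets being finite. We give a short, self-contained proof of their theorem. Each codebook is a random subset of all sequences, and each encoding node samples from the distribution in the theorem, conditioned on its codebooks. One inequality then reduces the error analysis to first-moment calculations. The only outside tool is Chebyshev's inequality: no covering, packing or Markov lemma is invoked, and there is no Fourier--Motzkin elimination.
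\end{abstract}

\section{Introduction}
The correlation between sources can be exploited by a multiuser channel code, as Cover, El Gamal and Salehi demonstrated for the multiple access channel \cite{CES}. For the discrete memoryless broadcast channel (DM-BC), a sufficient condition of this kind is due to Han and Costa \cite{HC}, with a missing inequality supplied by Kramer and Nair \cite{KN}. Minero and Kim \cite{MK} found a simpler scheme, which they analyzed by a multivariate covering lemma and Fourier--Motzkin elimination. Yassaee, Aref and Gohari \cite[Sec.~4.8]{OSRB} derived a lossy version from their theorem on output statistics of random binning together with the Slepian--Wolf theorem, and noted that the argument can be adapted to the lossless case.

Cooperation between the receivers of a DM-BC was studied for independent messages and noiseless links by Dabora and Servetto \cite{DS}, who used the estimate-and-forward strategy of \cite{CE}. Bahrami, Razeghi, Monemizadeh and Hodtani \cite{BRMH} treated correlated sources and noisy links. Their proof takes a covering lemma and four error estimates from \cite{HC}. On each link it adds a quantizer, a binning and a channel code, analyzed by the covering, packing and Markov lemmas. The nine rate parameters of this scheme must then be eliminated. Substituting \cite{MK} or \cite{OSRB} for \cite{HC} shortens the broadcast part, but still leaves a multivariate covering or approximation theorem to be proved and the relaying to be analyzed.

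In this paper, the theorem of \cite{BRMH} is proved from first principles, with one mechanism for the transmitter and both relays. A codebook retains each sequence of length $\ell$ independently with probability $1/(1+2^{\ell r})$, and a node samples among the retained sequences. With this choice of probability, the work of the multivariate covering lemma is done by multiplying out three binomials; see \eqref{enc}. Quantization, binning and link coding become a single draw. All the parameters $r$ are given in closed form, and they are allowed to be negative, so degenerate cases need no attention. The same argument covers two points that are not discussed in \cite{BRMH}: equality in the link constraints, and the last block, which is left without help when exactly $n$ channel uses are available for $n$ source letters.

Several ideas are borrowed. The closest earlier work is by Yassaee, Aref and Gohari. In \cite{YAG} they bound the probability of success of stochastic encoders and decoders through the means of their normalizing sums, and \eqref{main} below is a bound of this type. Our codebooks are essentially single bins of the random binnings in \cite{OSRB}, from which we also take the nested grouping of the auxiliary variables and the entropy form of the rate constraints. In \cite{NOSRB} they apply the normalizing-sum bound to decoding from bins, while encoding is handled by a variance estimate; here it serves for both. Sampling conditioned on a bin also appears in the work of Muramatsu \cite{Mur}. Sending one long codeword without uniquely decoding the relay's descriptions comes from noisy network coding \cite{NNC}, and Liu and Li \cite[Cor.~7]{LL} merge a description and a link input into one variable. Conditioning a random structure to contain a given solution is known as planting \cite{ACO}. Our contribution is to combine these ideas so that the whole causal network is analyzed in one short calculation.

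Section II fixes the model and Section III states the theorem. Section IV contains the complete proof, and Section V concludes.

\section{Preliminaries and Definitions}
\textit{Notation:} All alphabets are finite, and entropies are in bits. A random variable $A$ has alphabet $\mathcal{A}$, and bold letters denote sequences. For a pair $(A,F)$ and sequences of length $\ell$, put $p(\sq a|\sq f)=\prod_{i=1}^{\ell}p(a_i|f_i)$, with $p(a|f)=0$ if $p(f)=0$. For $\delta>0$, let $\Typ(A|\sq f)$ be the set of all $\sq a$ with
\[
2^{-\ell(H(A|F)+\delta)}\le p(\sq a|\sq f)\le 2^{-\ell(H(A|F)-\delta)} .
\]
We need two facts about this set. Since probabilities sum to at most one, it has at most $2^{\ell(H(A|F)+\delta)}$ elements. If $(\sq a,\sq f)$ consists of $\ell$ independent copies of $(A,F)$, then $\sq a\notin\Typ(A|\sq f)$ has probability $O(1/\ell)$ for fixed $\delta$, by Chebyshev's inequality applied to $\log p(\sq a|\sq f)$.

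The model is that of \cite{BRMH}. The source $(S^n,T^n)$ consists of $n$ independent copies of a pair $(S,T)$.

\vspace{.1cm}
\textit{Definition 1:} A DM-BC with cooperating receivers is made of three memoryless channels with independent noise: a broadcast channel $p(y_{11},y_{21}|x)$, a link $p(y_{22}|x_1)$ from receiver 1 to receiver 2, and a link $p(y_{12}|x_2)$ in the other direction. Receiver $j$ observes $Y_{j1}$ and $Y_{j2}$, and sends $X_j$.

\vspace{.1cm}
\textit{Definition 2:} In an $(n,\lambda)$ code, $X^n$ is a function of $(S^n,T^n)$. At each time $i\le n$, the link input of receiver $j$ is a function of the first $i-1$ letters of $Y_{j1}^n$. Receiver 1 estimates $S^n$ from $(Y_{11}^n,Y_{12}^n)$, receiver 2 estimates $T^n$ from $(Y_{21}^n,Y_{22}^n)$, and both are correct with probability at least $1-\lambda$.

\vspace{.1cm}
\textit{Definition 3:} The pair $(S,T)$ is admissible if, for each $\lambda\in(0,1)$, $(n,\lambda)$ codes exist for all sufficiently large $n$.

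\section{Main Results}
Write $K=\alpha(S)=\beta(T)$ for the G\'acs--K\"orner common part of the sources. We consider auxiliary variables $W,U,V,\hat Y_1,\hat Y_2$ and channel variables whose joint distribution with the sources is
\begin{align}
&p(s,t)\,p(w,u,v|s,t)\,p(x|w,u,v)\,p(y_{11},y_{21}|x)\nonumber\\
&\quad\times p(x_2)\,p(y_{12}|x_2)\,p(\hat y_2|y_{21},x_2)\nonumber\\
&\quad\times p(x_1)\,p(y_{22}|x_1)\,p(\hat y_1|y_{11},x_1).\label{law}
\end{align}
The Markov chain $ST\to WUV\to X\to Y_{11}Y_{12}Y_{21}Y_{22}$, which is also listed in \cite{BRMH}, follows from \eqref{law}.

\begin{theorem}[Bahrami et al.\ \cite{BRMH}]
The pair $(S,T)$ is admissible if some distribution of the form \eqref{law} satisfies
{\small
\begin{align}
H(S)&<I(SWU;\hat Y_2Y_{11}Y_{12})-I(T;WU|S),\label{h1}\\
H(T)&<I(TWV;\hat Y_1Y_{21}Y_{22})-I(S;WV|T),\label{h2}\\
H(ST)&<\min\{I(KW;\hat Y_2Y_{11}Y_{12}),I(KW;\hat Y_1Y_{21}Y_{22})\}\nonumber\\
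&\quad+I(SU;\hat Y_2Y_{11}Y_{12}|KW)\nonumber\\
&\quad+I(TV;\hat Y_1Y_{21}Y_{22}|KW)-I(SU;TV|KW),\label{h3}\\
H(ST)&<I(SWU;\hat Y_2Y_{11}Y_{12})+I(TWV;\hat Y_1Y_{21}Y_{22})\nonumber\\
&\quad-I(SU;TV|KW)-I(ST;KW),\label{h4}
\end{align}
}together with the link constraints
{\small
\begin{align}
I(X_1;Y_{22})&\ge I(\hat Y_1;Y_{11}|X_1)-I(\hat Y_1;Y_{21}Y_{22}|X_1),\label{h5}\\
I(X_2;Y_{12})&\ge I(\hat Y_2;Y_{21}|X_2)-I(\hat Y_2;Y_{11}Y_{12}|X_2).\label{h6}
\end{align}}
\end{theorem}

\textit{Proof:} See Section IV.

\vspace{.1cm}
Two special cases may help in reading the proof.
\begin{enumerate}
\item \textit{No cooperation:} If the link variables and $\hat Y_1,\hat Y_2$ are constant, Theorem 1 is the Han--Costa condition \cite{HC,KN} with strict inequalities. Omitting the blocks and the link codebooks from Section IV leaves a proof of that result.
\item \textit{Links without slack:} If \eqref{h5} or \eqref{h6} is an equality, a receiver may be unable to identify the description sent by its helper. We never ask it to. It keeps a list whose exponential growth rate is small enough to be absorbed by the slack in \eqref{h1}--\eqref{h4}.
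\end{enumerate}

\section{Proof of Theorem 1}
Throughout, $j\in\{1,2\}$ and $\jb=3-j$. Put
\begin{gather*}
D=(S,T),\qquad A_0=(K,W),\\
A_1=(S,W,U),\qquad A_2=(T,W,V),\\
B_j=(X_\jb,Y_{j2},\hat Y_\jb),\qquad Z_j=(B_j,Y_{j1}).
\end{gather*}
Then $A_0$ is a function $\phi_j(A_j)$ of $A_j$, and $D$ is a function of $(A_1,A_2)$. The letter $J$ ranges over the seven nonempty subsets of $\{0,1,2\}$, and $A_J=(A_i)_{i\in J}$.

\subsection{Encoding scheme}
\textit{The hypotheses in terms of entropy:} The variable $Z_j$ is the triple $\hat Y_\jb Y_{j1}Y_{j2}$ with $X_\jb$ appended. Replacing that triple by $Z_j$ can only increase the right-hand sides of \eqref{h1}--\eqref{h4}. Since $H(S)+I(T;WU|S)=I(A_1;D)$, and symmetrically for $A_2$, conditions \eqref{h1} and \eqref{h2} give
\begin{equation}
H(A_j|Z_j)<H(A_j|D).\label{single}
\end{equation}
Since $I(A_j;Z_j)=I(A_0;Z_j)+I(A_j;Z_j|A_0)$, conditions \eqref{h3} and \eqref{h4} give, for each $F\in\{Z_1,Z_2,D\}$,
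\begin{align*}
H(D)&<I(A_1;Z_1)+I(A_2;Z_2)\\
&\quad-I(A_1;A_2|A_0)-I(A_0;F).
\end{align*}
Here $I(A_1;A_2|A_0)=H(A_1)+H(A_2)-H(A_1A_2)-H(A_0)$. With $h=\min_F H(A_0|F)\ge0$, we therefore have
\begin{equation}
H(A_1|Z_1)+H(A_2|Z_2)-h<H(A_1A_2|D).\label{sum}
\end{equation}

For the links, let $(X'_\jb,Y'_{j2})$ be a copy of $(X_\jb,Y_{j2})$ that is independent of all other variables, and put
\[
Q_j=(B_j,X'_\jb),\qquad R_j=(Y_{j1},Y'_{j2}).
\]
The primed pair will be the actual input and output of a link, while $B_j$ will be simulated by receiver $\jb$. By \eqref{law}, $(X_2,Y_{12})$ is independent of $(Y_{11},Y_{21})$, and $\hat Y_2$ is independent of $Y_{12}$ given $(X_2,Y_{21})$. Hence $H(Q_1|Y_{21})-H(Q_1|R_1)$ equals
\[
I(X_2;Y_{12})+H(\hat Y_2|X_2Y_{21})-H(\hat Y_2|X_2Y_{11}Y_{12}).
\]
Thus \eqref{h6}, and symmetrically \eqref{h5}, say that
\begin{equation}
H(Q_j|R_j)\le H(Q_j|Y_{\jb1}).\label{link}
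\end{equation}

\vspace{.1cm}
\textit{Choice of parameters:} Set
\begin{gather*}
r_0=h-6\delta,\qquad r_j=H(A_j|Z_j)-h+12\delta,\\
\rho_j=H(Q_j|Y_{\jb1})-2\delta.
\end{gather*}
As $h\le H(A_0|Z_j)=H(A_j|Z_j)-H(A_j|A_0Z_j)$, we have
\begin{equation}
\begin{aligned}
r_j&\ge H(A_j|A_0Z_j)+6\delta,\\
r_0+r_j&=H(A_j|Z_j)+6\delta.
\end{aligned}\label{lower}
\end{equation}
Fix $\delta>0$ so small that
\begin{equation}
\sum_{i\in J}r_i\le H(A_J|D)-2\delta\quad\text{for all }J.\label{upper}
\end{equation}
For $J=\{0\}$ this holds for every $\delta$, because $h\le H(A_0|D)$. For $J=\{0,j\}$ and $J=\{0,1,2\}$ it holds strictly at $\delta=0$, by \eqref{single} and \eqref{sum}. At $\delta=0$, removing $0$ from one of these three sets lowers the left side by $h\ge0$ and leaves the right side unchanged. So every sufficiently small $\delta$ works.

\vspace{.1cm}
\textit{Generation of random codes:} Let $n$ be large, $m=\lfloor n^{2/3}\rfloor$ and $L=\lfloor n/m\rfloor-1$. Divide the first $(L+1)m$ time instants into blocks $1,\dots,L+1$ of length $m$, and note that $n-Lm<2m$. The codebooks are the $2L+3$ random sets
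\[
\C_i\subseteq\mathcal{A}_i^n\ \ (i=0,1,2),\qquad
\C_{j,k}\subseteq\mathcal{Q}_j^m\ \ (1\le k\le L).
\]
Each sequence is put in $\C_i$ with probability $1/(1+2^{nr_i})$, and in $\C_{j,k}$ with probability $1/(1+2^{m\rho_j})$. All these decisions are independent. Whatever the signs of $r_i$ and $\rho_j$, the two probabilities are at most $2^{-nr_i}$ and $2^{-m\rho_j}$.

\vspace{.1cm}
\textit{Encoding at the transmitter:} Given the source sequence $\sq d$, draw $(\sq a_0,\sq a_1,\sq a_2)$ from $p(\sq a_0,\sq a_1,\sq a_2|\sq d)$ conditioned on the set $\C_0\times\C_1\times\C_2$. Generate the channel input from this triple letter by letter, according to $p(x|w,u,v)$.

\vspace{.1cm}
\textit{Encoding at the receivers:} Let $\sq y_{\jb,k}$ be the broadcast output of receiver $\jb$ in block $k\le L$. At the end of that block, this receiver draws $\sq q_{j,k}\in\mathcal{Q}_j^m$ from $p(\sq q|\sq y_{\jb,k})$ conditioned on the set $\C_{j,k}$. It sends the $X'_\jb$-component of $\sq q_{j,k}$ during block $k+1$. Outside blocks $2,\dots,L+1$ it sends a fixed letter.

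In any of these $2L+1$ conditioned draws, a fixed outcome is used if the conditioning set has probability zero.

\subsection{Decoding scheme}
Receiver $j$ decodes once, after time $n$, in two steps.
\begin{enumerate}
\item For $k\le L$, let $\sq r_{j,k}\in\mathcal{R}_j^m$ consist of its broadcast output in block $k$ and its link output in block $k+1$. Put
\[
\Lambda_{j,k}=\C_{j,k}\cap\Typ(Q_j|\sq r_{j,k}).
\]
Let $\Lambda_j$ be the list of all $\sq z\in\mathcal{Z}_j^n$ whose $Y_{j1}$-component is the observed one, and whose $B_j$-component agrees on each block $k\le L$ with that of some member of $\Lambda_{j,k}$. The last $n-Lm$ letters of the $B_j$-component are unrestricted.
\item Call $\sq a\in\mathcal{A}_j^n$ a \emph{candidate} if $\sq a\in\C_j$, $\phi_j(\sq a)\in\C_0$, and
\begin{equation}
\sq a\in\Typ(A_j|\sq z)\cap\Typ(A_j|\phi_j(\sq a),\sq z)\label{test}
\end{equation}
for some $\sq z\in\Lambda_j$. Choose a candidate uniformly at random and output its source component. If there is none, output a fixed sequence.
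\end{enumerate}

\subsection{Error events}
\textit{Atypical runs:} For the analysis, extend the $B_j$-components of $\sq q_{j,1},\dots,\sq q_{j,L}$ to a sequence of length $n$ by drawing the missing letters from $p(b_j|y_{\jb1})$. Together with the broadcast output of receiver $j$, this defines $\sq z_j\in\mathcal{Z}_j^n$. A \emph{run} $\xi$ records $\sq d$, the $\sq a_i$, the $\sq q_{j,k}$, the $\sq z_j$, and all inputs and outputs of the three channels. It does not record the codebooks or the decoders' choices.

Let $p^*(\xi)$ be the probability of $\xi$ when all $2L+1$ draws are made \emph{without} conditioning on the codebooks. By \eqref{law}, under $p^*$ the tuple $(\sq d,\sq a_0,\sq a_1,\sq a_2,\sq z_1,\sq z_2)$ consists of $n$ independent copies of $(D,A_0,A_1,A_2,Z_1,Z_2)$, and each $(\sq q_{j,k},\sq y_{\jb,k},\sq r_{j,k})$ consists of $m$ independent copies of $(Q_j,Y_{\jb1},R_j)$. Call $\xi$ \emph{typical} if $p^*(\xi)>0$ and, for all $J$, $j$ and $k\le L$,
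\begin{align*}
\sq a_J&\in\Typ(A_J|\sq d),\\
\sq a_j&\in\Typ(A_j|\sq z_j)\cap\Typ(A_j|\sq a_0,\sq z_j),\\
\sq q_{j,k}&\in\Typ(Q_j|\sq y_{\jb,k})\cap\Typ(Q_j|\sq r_{j,k}).
\end{align*}
The atypical runs have total $p^*$-probability $O(1/n+L/m)$, which tends to zero.

\vspace{.1cm}
\textit{One bound for all other errors:} Fix a typical run $\xi$. Let $\mathcal{E}_\xi$ be the event that its $2L+3$ sequences $\sq a_i$ and $\sq q_{j,k}$ lie in their respective codebooks. Write $\Ex$ for expectation over the codebooks given $\mathcal{E}_\xi$. Since $\xi$ is fixed, this conditioning only forces one specified sequence into each codebook. All other memberships remain independent, with their original probabilities.

For each of the $2L+1$ draws, let $M$ be the mass that its unconditioned law, given the input recorded in $\xi$, assigns to its conditioning set. Let $\pi$ be the unconditional probability that a specified outcome belongs to that set. Different draws use different codebooks, so $\Pr(\mathcal{E}_\xi)=\prod\pi$. Attach to each draw the number $N=M/\pi$, and to each decoder the number $N$ of its candidates in the run $\xi$.

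Suppose that the codebooks satisfy $\mathcal{E}_\xi$. Then every $M$ is positive, and the actual scheme produces $\xi$ with probability exactly $p^*(\xi)/\prod M$. Moreover $\sq z_j\in\Lambda_j$, so $\sq a_j$ is a candidate, and decoder $j$ chooses it with probability $1/N$. Averaging over the codebooks, we see that the probability $P_\xi$ that $\xi$ occurs and both receivers are correct satisfies
\begin{equation}
\frac{P_\xi}{p^*(\xi)}\ \ge\ \Ex\frac{1}{\prod N}\ \ge\ 1-\sum(\Ex N-1).\label{main}
\end{equation}
The product and the sum run over the $2L+1$ draws and the two decoders. The second inequality holds because, for positive numbers,
\[
\textstyle 1/\prod N\ge1-\sum\ln N\ge1-\sum(N-1).
\]
It remains to bound the means $\Ex N$.

\vspace{.1cm}
\textit{Encoding terms:} Conditioning on $\mathcal{E}_\xi$ multiplies the probability of $\sq a_i'\in\C_i$ by $1+2^{nr_i}\mathbf{1}\{\sq a'_i=\sq a_i\}$. Summing over all triples $\sq a'$, we obtain for the transmitter
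\begin{align}
\Ex N&=\sum_{\sq a'}p(\sq a'|\sq d)\prod_{i=0}^2\bigl(1+2^{nr_i}\mathbf{1}\{\sq a'_i=\sq a_i\}\bigr)\nonumber\\
&=1+\sum_J2^{n\sum_{i\in J}r_i}\,p(\sq a_J|\sq d)\nonumber\\
&\le1+7\cdot2^{-n\delta},\label{enc}
\end{align}
by typicality and \eqref{upper}. For a draw at a receiver, the same identity with one factor gives
\begin{equation}
\Ex N=1+2^{m\rho_j}p(\sq q_{j,k}|\sq y_{\jb,k})\le1+2^{-m\delta}.\label{rel}
\end{equation}

\vspace{.1cm}
\textit{Decoding terms:} By \eqref{link},
\[
\Ex|\Lambda_{j,k}|\le1+2^{m(H(Q_j|R_j)+\delta-\rho_j)}\le1+2^{3m\delta}.
\]
These lists come from independent codebooks. As $Lm\le n$ and both $m$ and $L$ are $o(n)$, for large $n$ we get
\[
\Ex|\Lambda_j|\le|\mathcal{B}_j|^{2m}(1+2^{3m\delta})^L\le2^{4n\delta}.
\]
Now fix any $\sq z$ and consider the sequences $\sq a\ne\sq a_j$ that satisfy \eqref{test}. Those with $\phi_j(\sq a)=\sq a_0$ lie in $\Typ(A_j|\sq a_0,\sq z)$, and each passes the two codebook tests with probability at most $2^{-nr_j}$. The others lie in $\Typ(A_j|\sq z)$, and each passes with probability at most $2^{-n(r_0+r_j)}$. So the expected number that pass is at most
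\[
2^{n(H(A_j|A_0Z_j)+\delta-r_j)}+2^{n(H(A_j|Z_j)+\delta-r_0-r_j)},
\]
which is at most $2\cdot2^{-5n\delta}$ by \eqref{lower}. With $\xi$ fixed, $\Lambda_j$ depends only on the codebooks $\C_{j,k}$, so it is independent of $(\C_0,\C_j)$. Hence, for decoder $j$,
\begin{equation}
\Ex N\le1+2^{4n\delta}\cdot2\cdot2^{-5n\delta}=1+2\cdot2^{-n\delta}.\label{dec}
\end{equation}

Insert \eqref{enc}--\eqref{dec} into \eqref{main} and sum over the typical runs. Both receivers are correct with probability at least
\[
(1-o(1))\bigl(1-11\cdot2^{-n\delta}-2L\,2^{-m\delta}\bigr),
\]
which tends to one. Finally, generate all random choices of the three nodes from seeds that are independent of the source and the channel noise. Some value of the codebooks and the seeds does at least as well as the average. Fixing it makes all maps deterministic, and each link input then depends only on the sender's broadcast output in the preceding block. For every $\lambda\in(0,1)$ and all large $n$, this is an $(n,\lambda)$ code. \hfill$\blacksquare$

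\section{Conclusion}
We have reproved the sufficient condition of \cite{BRMH} for finite-alphabet memoryless sources and channels, including equality in the link constraints and with exactly $n$ channel uses for $n$ source letters. Typicality was needed only for independent, identically distributed letters. The whole effect of the codebooks was carried by the numbers $N$ in \eqref{main}, and only their means had to be bounded.

\end{document}
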